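# Admitting Negative Data Propositions: An Exact Termination Criterion for Programs with Input and Exit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data propositions let a refinement type checker serve as a proof assistant, but definitions such as logical relations mention themselves to the left of an arrow. Such definitions are currently admitted under sufficient conditions, chiefly positivity and stratification. We give a condition that is necessary and sufficient. Our setting is a call-by-value refinement calculus with impredicative polymorphism, first-order refinements, monomorphic constructor premises, and two effects: integer input and exit. All well-typed programs over a declaration terminate if and only if there is no infinite sequence of indices in which each depends on the next both positively and negatively. Declarations that pass this test support structural recursion, and their effect-free proofs are consistent. The test is decidable when indices are constrained by order and equality, and $\Pi^1_1$-complete for linear arithmetic. Finally, the natural data proposition of type denotations for $\lambda_{RF}$ passes the test under predicative instantiation. Under impredicative instantiation, it proves false by structural recursion.

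## 1 Introduction

A *data proposition* represents derivations as values of a refined data type. A function $\mathsf{prop}$ maps each piece of evidence to the statement it establishes, so that the type $P\langle i\rangle \doteq \mathsf{Ev}\{v : \mathsf{prop}\ v = i\}$ contains the proofs of statement $i$. Inference rules become constructors, and inductive proofs become recursive programs. Borkowski, Vazou and Jhala [2] introduced this feature to mechanize their calculus $\lambda_{RF}$ in LiquidHaskell.

One definition was out of their reach. The denotation of a function type refers to the denotation of its domain in a hypothesis. The checker did not admit this negative occurrence, so they axiomatized implication instead [2, §4.3]. Some restriction is needed, as a constructor of type $(P \to \bot) \to P$ gives a looping proof of false. Ferrarini, Vazou and Kavvos [5] have since justified two liberal classes: *positive* declarations, whose recursive occurrences lie to the left of an even number of arrows, and *stratified* ones, whose recursive occurrences have smaller indices.

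This leaves open how far a checker can go. For recursive types without indices, Mendler [10] gave the exact answer: no type may depend negatively on itself. With indices that answer fails, because one program can visit infinitely many types without ever following a cycle.

We answer the question for $\lambda_{RD}$, a variant of $\lambda_{RF}$ with data propositions. Its refinements mention only base-typed variables, its constructor premises are monomorphic, and its programs may read integers and exit. We make four contributions.

**1. Characterization.** Call a declaration *tame* if there is no infinite sequence of indices in which each reaches the next by both a positive and a negative chain of dependencies. Tame declarations are exactly those that can be ranked so that each rank is positive up to a choice of polarities (§4). The condition comes from logic programming, where it is called order-consistency [4, 13].

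**2. Termination.** Over a tame declaration, every well-typed program terminates and respects its refinements. This holds with impredicative polymorphism and with recursion through all positive occurrences. Hence no effect-free program proves false (§5).

**3. Divergence.** Our main contribution is the converse. From each declaration we compute one monomorphic, well-typed program that diverges on some input exactly when the declaration is not tame (§6). Thus no further declaration can be admitted without losing termination. This program uses input and exit. For effect-free proofs we show a weaker optimality result: if arbitrary interpreted functions are allowed in refinements, a signed graph bounding the dependencies guarantees consistency exactly when it is tame (§7.1).

**4. Decision and application.** Tameness is decidable for declarations that use only $\le$ and $=$, the comparisons of $\lambda_{RF}$. It is $\Pi^1_1$-complete once addition is allowed (§7.2). We also settle the status of the denotations that motivated the question (§8).

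## 2 Overview

Write $\bot$ for a base type refined by false, and $\neg t$ for $t \to \bot$.

**Checking cycles is not enough.** Consider a declaration with one constructor.

```
Fn  :: n:Int -> (P<n+1> -> P<n+1>) -> P<n>

ev  :: n:Int -> P<n>          bad :: Ev -> ⊥
ev n = Fn n (λx. x)           bad (Fn n h) = bad (h (ev (n+1)))
```

Each index depends only on its successor, so there is no cycle. The function `bad` recurses on a result of the field `h`, which is structurally smaller. Nevertheless `bad (ev 0)` proves false. This is a typed form of an example of Fages [4]. The fault is that every $n$ depends on $n+1$ with both signs. We will see that, given input and exit, this pattern causes divergence even if structural recursion is forbidden.

**Positivity and stratification are not necessary.** Consider the usual logical relation $\mathsf{Den}(t,v)$ for the recursive type $R = \mu\alpha.(\alpha \to \mathsf{Int}) \to \mathsf{Int}$ and its components. Its dependencies include

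$$\mathsf{Den}(R,\cdot) \xrightarrow{+} \mathsf{Den}((R\to\mathsf{Int})\to\mathsf{Int},\cdot) \xrightarrow{-} \mathsf{Den}(R\to\mathsf{Int},\cdot) \xrightarrow{-} \mathsf{Den}(R,\cdot).$$

The rule for functions is not positive, and the cycle rules out stratification. Still, the declaration is tame. Give the three types polarities $+,+,-$, and put $\mathsf{Int}$ at a lower rank.

**Why two signs give a loop.** A positive path from $i$ to $j$ lets a program hide a proof of $P\langle j\rangle$ inside a proof of $P\langle i\rangle$. A negative path lets it hide a *refutation* of $P\langle j\rangle$ there. Suppose each $i_n$ reaches $i_{n+1}$ in both ways, and let $\kappa$ refute $P\langle i_n\rangle$. The positive path turns $\kappa$ into a refutation $\kappa'$ of $P\langle i_{n+1}\rangle$. The negative path turns $\kappa'$ into an argument for $\kappa$. This is self-application, shifted by one index. A single function at index $i_0$ keeps the process going: each time it is called, it extracts the hidden refutation, one level deeper than before, and repeats the step.

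## 3 Language

### 3.1 Syntax

**Refinements.** *Base values* are integers, booleans and evidence, which is defined below. We fix a vocabulary of function symbols, each interpreted as a total function from base values to the integers or the booleans. It contains the literals, the connectives, $=$ and $\le$. An *expression* $a$ is built from these symbols and variables. A *predicate* $p$ is a boolean expression.

An *index* is a tuple in $\mathbb Z^d$, for a fixed $d$. We write $i{:}\mathsf{Ix}$ for $d$ integer binders. The vocabulary includes $d$ symbols, written jointly as $\mathsf{prop}$. Syntax trees can be coded as integers, and mutually defined judgments can be distinguished by a tag.

**Kinds and types.** Apart from $\mathsf{Ev}$, the type formers are those of $\lambda_{RF}$:

$$b ::= \mathsf{Int} \mid \mathsf{Bool} \mid \mathsf{Ev} \mid \alpha \qquad t ::= b\{v:p\} \mid x{:}t\to t \mid \exists x{:}t.\,t \mid \forall\alpha{:}k.\,t \qquad k ::= B \mid \star$$

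Every type has kind $\star$. Kind $B$ contains the refinements of $\mathsf{Int}$, $\mathsf{Bool}$, $\mathsf{Ev}$ and variables $\alpha{:}B$, and the existentials whose body has kind $B$. A variable $\alpha{:}\star$ can only be refined by true. Expressions may mention only variables whose types have kind $B$. Substituting a type $t$ of kind $B$ for $\alpha$ in $\alpha\{v:p\}$ conjoins $p$ to the refinement of $t$, beneath its existentials.

We write $\{p\}$ for $\mathsf{Int}\{v:p\}$ with $v$ fresh, $\bot$ for $\{\mathsf{false}\}$, and $\alpha\langle a\rangle$ for $\alpha\{v:\mathsf{prop}\ v=a\}$.

**Declarations.** A *declaration* $\Sigma$ is a finite list of constructors with closed types

$$C : \vec x{:}\mathsf{Int} \to s_1 \to \cdots \to s_l \to P\langle a_C\rangle,$$

whose *premises* follow the grammar

$$s ::= \mathsf{Int}\{v:p\} \mid P\langle a\rangle \mid x{:}\mathsf{Int}\{v:p\} \to s \mid s \to s.$$

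The last form is used only when the domain is not an integer type. Only integer variables occur in $p$, $a$ and $a_C$. Side conditions are premises $\{p\}$, and the co-finitely quantified premises of [2] have the third form.

*Evidence* is a full application $C\,\vec n\,\vec w$ to integers $\vec n$ and closed values $\vec w$. Its $\mathsf{prop}$ is the value of $a_C[\vec n/\vec x]$. On other base values $\mathsf{prop}$ is zero.

An occurrence of $P$ in a premise is *positive* if it lies to the left of an even number of arrows, and *negative* otherwise. The type $s^\alpha$ is $s$ with each positive $P\langle a\rangle$ replaced by $\alpha\langle a\rangle$.

### 3.2 Static Semantics

The rules below also fix the syntax of terms. Types in a conclusion must be well formed in $\Gamma$. The first group follows [2], with expressions in place of primitive operations.

```
T-Var   x:t ∈ Γ                         ⟹ Γ ⊢ x : self(t,x)
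T-Exp   a is a non-variable of sort b   ⟹ Γ ⊢ a : b{v: v = a}
T-Abs   Γ,x:t ⊢ e : t'                  ⟹ Γ ⊢ λx.e : x:t → t'
T-App   Γ ⊢ e : x:t → t',  Γ ⊢ e' : t   ⟹ Γ ⊢ e e' : ∃x:t.t'
T-TAbs  Γ,α:k ⊢ e : t                   ⟹ Γ ⊢ Λα:k.e : ∀α:k.t
T-TApp  Γ ⊢ e : ∀α:k.t,  t' of kind k   ⟹ Γ ⊢ e[t'] : t[t'/α]
T-Let   Γ ⊢ e : t,  Γ,x:t ⊢ e' : t'     ⟹ Γ ⊢ let x = e in e' : t'
T-Sub   Γ ⊢ e : t,  Γ ⊢ t ≼ t'          ⟹ Γ ⊢ e : t'

S-Base  Γ,v:b ⊢ p ⇒ q                   ⟹ Γ ⊢ b{v:p} ≼ b{v:q}
S-Func  Γ ⊢ t₂ ≼ t₁,  Γ,x:t₂ ⊢ t ≼ t'   ⟹ Γ ⊢ x:t₁ → t ≼ x:t₂ → t'
S-Witn  Γ ⊢ w : t₁,  Γ ⊢ t ≼ t'[w/x]    ⟹ Γ ⊢ t ≼ ∃x:t₁.t'
S-Bind  Γ,x:t₁ ⊢ t ≼ t'                 ⟹ Γ ⊢ ∃x:t₁.t ≼ t'
S-Poly  Γ,α:k ⊢ t ≼ t'                  ⟹ Γ ⊢ ∀α:k.t ≼ ∀α:k.t'
```

Here $\mathsf{self}(t,x)$ conjoins $v=x$ to $t$ if $t$ has kind $B$, and is $t$ otherwise. The witness $w$ is a variable, a literal or an abstraction. An abstraction never has a type of kind $B$, so it never enters a predicate.

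The implication $\Gamma\vdash p\Rightarrow q$ holds if it is true under every assignment satisfying the *facts* of $\Gamma$. A binding $x{:}b\{v:r\}$ contributes $r[x/v]$ and, unless $b$ is a variable, the sort of $x$. A binding $x{:}\exists y{:}t.t'$ contributes the facts of $y{:}t$ and $x{:}t'$, with $y$ fresh. Other bindings contribute nothing.

The second group adds control, data and effects.

```
T-If    Γ,_:{p} ⊢ e : t,  Γ,_:{¬p} ⊢ e' : t
          ⟹ Γ ⊢ if p then e else e' : t

T-Fix   Γ, n:Int, f:(m:Int{v: 0 ≤ v < n} → t[m/n]) ⊢ e : t
          ⟹ Γ ⊢ fix f n.e : n:Int → t

T-Con   each constructor has its declared type

T-Case  Γ ⊢ z : Ev, and for every C:
        Γ, xs:Int, y₁:s₁, …, yₗ:sₗ, _:{prop z = a_C} ⊢ e_C : t
          ⟹ Γ ⊢ case z of {C xs ys ↦ e_C} : t

T-Rec   for every C:
        Γ, α:B, f:(z:α → t), g:(z:α → Ev{v: v = z}),
           xs:Int, y₁:s₁^α, …, yₗ:sₗ^α, z:P<a_C> ⊢ e_C : t
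          ⟹ Γ ⊢ rec f g z {C xs ys ↦ e_C} : z:Ev → t

T-Eff   Γ ⊢ input : Int          Γ ⊢ exit : t
```

Rule T-Rec expresses structural recursion in Mendler's style [10]. The refined type variable $\alpha$ stands for smaller evidence, $f$ is the recursive call, and $g$ views smaller evidence as ordinary evidence.

A term is *pure* if it contains neither `input` nor `exit`. A declaration is *consistent* if no pure closed term has type $\bot$.

**Derived rules.** For $t$ without existentials, induction on $t$ gives $\Gamma\vdash t[a/x]\preceq t[a'/x]$ whenever $\Gamma$ implies $a=a'$. So T-App and S-Bind yield the ordinary rule for non-dependent application. They also yield $e\,a : t[a/x]$ for an integer expression $a$ in the domain of $e$, after narrowing that domain to $\mathsf{Int}\{v:v=a\}$. We use these rules silently.

### 3.3 Dynamic Semantics

Programs run after erasure, which turns $\Lambda\alpha{:}k.e$ into $\lambda\_.e$ and $e[t]$ into $e\,0$. Values are literals, abstractions, `fix` and `rec` terms, and partial or full applications of constructors to values. Evaluation is call-by-value and left to right, in evaluation contexts

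$$E ::= [\,] \mid E\,e \mid w\,E \mid \mathsf{let}\ x=E\ \mathsf{in}\ e.$$

A closed expression steps to its value. Application, `let`, `if`, `case` and applied `fix` reduce as usual. A `rec` term $r$ applied to $C\,\vec n\,\vec w$ steps to $e_C$, with $r$ for $f$, the identity for $g$, the argument for $z$, and $\vec n,\vec w$ for the fields.

The term `input` may step to any integer, and $E[\mathsf{exit}]$ halts. A *run* is a maximal reduction sequence. A program *terminates* if all its runs are finite.

## 4 Tame Declarations

**Liveness.** Under call-by-value, a constructor with an empty premise can never be applied, so an exact criterion must ignore it. An *instance* of a constructor is obtained by substituting integers for $\vec x$. We identify closed index expressions with their values. The *live* closed premises form the least set such that:

- $\mathsf{Int}\{v:p\}$ is live if some integer satisfies $p$;
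- every function type is live;
- $P\langle i\rangle$ is live if some instance with conclusion $P\langle i\rangle$ has only live premises.

In the last case we also call the instance and the index live.

**Dependencies.** The signed occurrences of a closed premise are

$$\begin{aligned}
\mathrm{occ}(\mathsf{Int}\{v:p\}) &= \varnothing, \qquad\qquad \mathrm{occ}(P\langle j\rangle) = \{(+,j)\},\\
\mathrm{occ}(x{:}\mathsf{Int}\{v:p\}\to s) &= \textstyle\bigcup\{\mathrm{occ}(s[n/x]) \mid n \text{ satisfies } p\},\\
\mathrm{occ}(s\to s') &= \{(-\sigma,j)\mid(\sigma,j)\in\mathrm{occ}(s)\}\ \cup\ \{o\in\mathrm{occ}(s')\mid s\text{ is live}\}.
\end{aligned}$$

The *graph* of $\Sigma$ has the indices as vertices. It has an edge $i\xrightarrow{\sigma}j$ when $(\sigma,j)$ occurs in a premise of a live instance with conclusion $P\langle i\rangle$. Paths may be empty and may repeat vertices. The sign of a path is the product of the signs of its edges.

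**Definition 4.1 (Tameness).** In a signed graph, write $i\rightrightarrows j$ if there are paths of both signs from $i$ to $j$. The graph is *wild* if it has an infinite sequence $i_0\rightrightarrows i_1\rightrightarrows\cdots$, and *tame* otherwise. A declaration is tame if its graph is.

A negative cycle through $i$ gives $i\rightrightarrows i$. Since $\rightrightarrows$ is transitive, a finite graph is tame exactly when it has no negative cycle, which is Mendler's condition.

A *polarized ranking* assigns an ordinal $\rho(i)$ and a sign $\mathrm{pol}(i)$ to each vertex, so that every edge $i\xrightarrow{\sigma}j$ satisfies

$$\rho(j)<\rho(i), \qquad\text{or}\qquad \rho(j)=\rho(i)\ \text{ and }\ \sigma=\mathrm{pol}(i)\,\mathrm{pol}(j).$$

Stratified declarations use only the first alternative. Positive declarations use only the second, with all polarities equal.

**Theorem 4.2 (Exact Admission).** For every declaration $\Sigma$ of $\lambda_{RD}$, the following are equivalent.

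1. $\Sigma$ is tame.
2. The graph of $\Sigma$ has a polarized ranking.
3. Every closed well-typed program over $\Sigma$, possibly using `input` and `exit`, terminates.
4. The closed well-typed program $\mathsf{loop}_\Sigma$ of §6, which uses neither polymorphism nor `rec`, terminates.

When these hold, $\Sigma$ is consistent.

We prove (1)⇔(2) here, (2)⇒(3) and consistency in §5, and (4)⇒(1) in §6. The implication (3)⇒(4) is immediate.

**Lemma 4.3 (Ranking).** A signed graph is tame if and only if it has a polarized ranking.

*Proof.* Given a ranking, $\rho$ never increases along a path. A path from $i$ to $j$ on which $\rho$ is constant has sign $\mathrm{pol}(i)\,\mathrm{pol}(j)$. So $i\rightrightarrows j$ implies $\rho(j)<\rho(i)$, and the graph is tame.

Conversely, we rank a tame graph by transfinite recursion, keeping the set of ranked vertices closed under outgoing edges. Suppose the set $U$ of unranked vertices is nonempty. By tameness there is $i\in U$ with no $j\in U$ such that $i\rightrightarrows j$. Give the next rank to the set $S$ of vertices in $U$ that are reachable from $i$. All paths from $i$ to a given $j\in S$ have the same sign, which we take as $\mathrm{pol}(j)$. An edge $j\xrightarrow{\sigma}j'$ with $j\in S$ either ends at an earlier rank, or ends in $S$ and has $\mathrm{pol}(j')=\mathrm{pol}(j)\,\sigma$. ∎

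## 5 Soundness

**Theorem 5.1 (Termination).** Suppose the graph of $\Sigma$ has a polarized ranking and $\varnothing\vdash e:t$. Then every run of $e$ is finite and ends in a value or an exit. If $t=b\{v:p\}$, every resulting value satisfies $p$.

Reduction never creates an `exit`, so a pure term of type $\bot$ would produce a value satisfying false. Hence $\Sigma$ is consistent.

The proof uses reducibility in the style of Tait and Girard [6]. For a set $A$ of closed values, let $\mathcal E(A)$ contain the closed terms whose runs are all finite and end in an exit or in a value of $A$. Three facts follow directly from the definition.

- A value is in $\mathcal E(A)$ exactly when it is in $A$.
- *Expansion:* a term that can step is in $\mathcal E(A)$ if all its one-step reducts are.
- *Sequencing:* if $e\in\mathcal E(A)$, and $E[w]\in\mathcal E(A')$ for all $w\in A$, then $E[e]\in\mathcal E(A')$.

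### 5.1 Interpreting the Declaration

A *family* $X$ assigns to each index $i$ a set $X(i)$ of evidence whose $\mathsf{prop}$ is $i$, with $X(i)$ empty unless $i$ is live. Families form a complete lattice under pointwise inclusion. We interpret a closed premise using one family for positive occurrences and another for negative ones:

$$\begin{aligned}
[\mathsf{Int}\{v:p\}]_{X,Y}&=\{n\in\mathbb Z\mid n\text{ satisfies }p\}, \qquad [P\langle i\rangle]_{X,Y}=X(i),\\
[x{:}s\to s']_{X,Y}&=\{w\mid w\,u\in\mathcal E([s'[u/x]]_{X,Y})\text{ for all }u\in[s]_{Y,X}\}.
\end{aligned}$$

The last clause covers both forms of function premise. Let $\Phi(X,Y)(i)$ contain the evidence $C\,\vec n\,\vec w$ with $\mathsf{prop}$ equal to $i$ and with $w_h\in[s_h[\vec n/\vec x]]_{X,Y}$ for each $h$. A premise with a nonempty interpretation is live. So only live instances contribute, and $\Phi(X,Y)$ is a family.

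**Lemma 5.2 (Dependency).** Suppose $X(j)\subseteq X'(j)$ for every edge $i\xrightarrow{+}j$, and $Y'(j)\subseteq Y(j)$ for every edge $i\xrightarrow{-}j$. Then $\Phi(X,Y)(i)\subseteq\Phi(X',Y')(i)$.

*Proof.* We show by induction on $s$, for all four families, that $[s]_{X,Y}\subseteq[s]_{X',Y'}$ whenever the corresponding inclusions hold for $\mathrm{occ}(s)$. Only the case $s\to s'$ needs comment. Let $w\in[s\to s']_{X,Y}$ and $u\in[s]_{Y',X'}$. The hypothesis for $s$, with the signs reversed, gives $u\in[s]_{Y,X}$. Hence $w\,u\in\mathcal E([s']_{X,Y})$. The existence of $u$ shows that $s$ is live. Thus $\mathrm{occ}(s')\subseteq\mathrm{occ}(s\to s')$, and the hypothesis for $s'$ applies. ∎

The next lemma adapts Fages's construction of stable models [4] from truth values to sets of programs.

**Lemma 5.3 (Stable Family).** Given a polarized ranking, there is a family $X$ that is the least fixed point of $Z\mapsto\Phi(Z,X)$.

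*Proof.* We define $X$ rank by rank. Let $S^+$ and $S^-$ be the indices of the current rank with each polarity. Fix both arguments of $\Phi$ to be $X$ on lower ranks.

By Lemma 5.2, the restriction of $\Phi(Z,Y)$ to $S^\sigma$ now depends only on $Z|S^\sigma$, monotonically, and on $Y|S^{-\sigma}$, antitonically. Let $\Psi^\sigma(Y|S^{-\sigma})$ be its least fixed point in $Z|S^\sigma$. Both $\Psi^+$ and $\Psi^-$ are antitone. So $\Psi^+\circ\Psi^-$ is monotone and has a fixed point $X^+$, by the Knaster–Tarski theorem. Define $X$ to be $X^+$ on $S^+$ and $\Psi^-(X^+)$ on $S^-$.

By construction $\Phi(X,X)=X$, so the least fixed point $Z$ of $\Phi(\cdot,X)$ is contained in $X$. Suppose $Z$ and $X$ agree below some rank. At that rank, $Z|S^\sigma$ is a fixed point of the operator whose least fixed point is $X|S^\sigma$. So they agree at that rank too, and $Z=X$ by induction. ∎

### 5.2 Interpreting Types

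Fix this $X$, and write $|Z|$ for $\bigcup_i Z(i)$. An environment $\eta$ maps term variables to closed values. It maps type variables to sets of closed values, which must be base values at kind $B$. Interpret $\mathsf{Int}$ and $\mathsf{Bool}$ as usual, $\mathsf{Ev}$ as $|X|$, and $\alpha$ as $\eta(\alpha)$. Then put

$$\begin{aligned}
[\![b\{v:p\}]\!]\eta&=\{w\in[\![b]\!]\eta\mid p\text{ is true in }\eta[v\mapsto w]\},\\
[\![x{:}t\to t']\!]\eta&=\{w\mid w\,u\in\mathcal E([\![t']\!]\eta[x\mapsto u])\text{ for all }u\in[\![t]\!]\eta\},\\
[\![\exists x{:}t.t']\!]\eta&=\textstyle\bigcup\{[\![t']\!]\eta[x\mapsto u]\mid u\in[\![t]\!]\eta\},\\
[\![\forall\alpha{:}k.t]\!]\eta&=\{w\mid w\,0\in\mathcal E([\![t]\!]\eta[\alpha\mapsto A])\text{ for all }A\text{ of kind }k\}.
\end{aligned}$$

Types of kind $B$ denote sets of base values. We write $\eta\models\Gamma$ if $\eta$ respects the kinds in $\Gamma$ and $\eta(x)\in[\![t]\!]\eta$ for each $x{:}t\in\Gamma$.

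**Lemma 5.4 (Substitution).**

1. $[\![t[w/x]]\!]\eta=[\![t]\!]\eta[x\mapsto\eta w]$ for a witness $w$.
2. $[\![t[t'/\alpha]]\!]\eta=[\![t]\!]\eta[\alpha\mapsto[\![t']\!]\eta]$ when $t'$ has the kind of $\alpha$.
3. For a closed premise $s$ and a family $Z$, we have $[\![s]\!]=[s]_{X,X}$ and $[\![s^\alpha]\!][\alpha\mapsto|Z|]=[s]_{Z,X}$.

*Proof.* Each part is an induction on the type. For $\alpha\{v:p\}$ in (2), existentials denote unions, and restricting by $p$ commutes with unions. For (3), we prove simultaneously that replacing the negative occurrences instead gives $[s]_{X,Z}$. The base case holds because $Z(i)$ consists exactly of the members of $|Z|$ whose $\mathsf{prop}$ is $i$. ∎

**Lemma 5.5 (Fundamental Lemma).** Let $\eta\models\Gamma$. If $\Gamma\vdash t\preceq t'$, then $[\![t]\!]\eta\subseteq[\![t']\!]\eta$. If $\Gamma\vdash e:t$, then the erasure of $\eta e$ is in $\mathcal E([\![t]\!]\eta)$.

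*Proof.* We use mutual induction on the derivations.

*Subtyping.* An environment satisfying $\Gamma$ satisfies its facts, once witnesses are chosen for the existential bindings. This gives S-Base. In S-Witn, $\eta w$ is a value and hence belongs to $[\![t_1]\!]\eta$, so Lemma 5.4(1) applies. The other three rules follow by unfolding the definitions.

*The first group of typing rules.* T-Var and T-Exp hold by the meaning of equality. T-Abs and T-TAbs use expansion. T-App and T-Let use sequencing, and in T-App the value of the argument witnesses the existential. T-TApp uses sequencing and Lemma 5.4(2). T-Sub uses monotonicity of $\mathcal E$.

*Control and effects.* In T-If, the branch taken is the one whose assumption is true. For T-Fix, we prove the claim for each argument $n$ by induction on $\max(n,0)$. This inner hypothesis says that the `fix` term belongs to the type of $f$. T-Eff holds by the definition of $\mathcal E$.

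*Constructors and case analysis.* By Lemma 5.4(3), T-Con follows from $\Phi(X,X)\subseteq X$. The reverse inclusion shows that a member of $|X|$ is evidence whose fields belong to their declared types, which gives T-Case.

*Recursion.* Put $X_0=\varnothing$ and $X_{\xi+1}=\Phi(X_\xi,X)$, taking unions at limit ordinals. By Lemma 5.3 these stages increase to $X$. Let $r$ be the closed `rec` term. We show by induction on $\xi$ that

$$r\,u\in\mathcal E([\![t]\!]\eta[z\mapsto u])\qquad\text{for all }u\in|X_\xi|.$$

Only successor stages need an argument. Let $u=C\,\vec n\,\vec w\in|X_{\xi+1}|$, and interpret $\alpha$ by $|X_\xi|$. Then:

- $r$ belongs to the type of $f$, by the hypothesis for $\xi$;
- the identity belongs to the type of $g$, since $X_\xi\subseteq X$;
- the fields belong to the types $s_h^\alpha$, by Lemma 5.4(3);
- $u$ belongs to $P\langle a_C\rangle$, since $X_{\xi+1}\subseteq X$.

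So the hypothesis for $e_C$ applies, and expansion finishes the case. ∎

Theorem 5.1 is the case $\Gamma=\varnothing$.

## 6 Completeness

**Theorem 6.1 (Divergence).** From $\Sigma$ one can compute a closed program $\mathsf{loop}_\Sigma:\bot$ that has an infinite run if $\Sigma$ is wild. It uses `input` and `exit`, but neither polymorphism nor `rec`.

The program reads the wild sequence and its paths from the input. It checks each side condition at run time and exits if a check fails. Its typing therefore needs only propositional reasoning and equality.

**Notation.** Put $s^+=s$ and $s^-=\neg s$. We use the abbreviations

```
assume p in e  =  if p then e else exit
e ⊕ e'         =  let c = input in if c = 0 then e else e'
e ; exit       =  let _ = e in exit
```

An empty choice is `exit`. Write $e\leadsto e'$ if, for some inputs, $e$ reduces to $E[e']$ for some evaluation context $E$. This relation is transitive, because evaluation contexts compose.

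### 6.1 Filling Unused Arguments

**Lemma 6.2 (Witnesses).** For each premise $s$, possibly with free integer variables, there is a term $\mathsf{any}_s:s$. Whenever a closed instance of $s$ is live, the same instance of $\mathsf{any}_s$ can evaluate to a value.

*Proof.* For a function type take `λ_. exit`. For $\mathsf{Int}\{v:p\}$ take `let v = input in assume p in v`. For $P\langle a\rangle$ take `let n = input in gen n a`, where

```
gen : n:Int → i:Ix → P<i>
gen = fix f n. λi. let m = input in assume 0 ≤ m < n in
        ⊕_C (let xs = input in assume a_C = i in C xs e₁ … eₗ)
```

Here $e_h$ is $f\,m\,a'$ if $s_h=P\langle a'\rangle$, and $\mathsf{any}_{s_h}$ otherwise. By induction on the derivation that $i$ is live, `gen n i` can evaluate to a value for all sufficiently large $n$. ∎

### 6.2 Transport Along Paths

We now move proofs and refutations backwards along dependencies, so that applying one to the other still reaches the original application.

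**Lemma 6.3 (Transport).** For all signs $\sigma,\tau$ there is a closed term

$$\mathsf{lift}^{\sigma,\tau}: i{:}\mathsf{Ix}\to j{:}\mathsf{Ix}\to P\langle j\rangle^\sigma\to P\langle i\rangle^\tau,$$

and for each path $\pi$ there are maps ${\uparrow}^+_\pi$ and ${\uparrow}^-_\pi$ on closed values, such that for all closed values $m$ and $\kappa$:

1. If $\pi$ goes from $i$ to $j$ and has sign $\sigma\tau$, then $\mathsf{lift}^{\sigma,\tau}\,i\,j\,m$ can evaluate to ${\uparrow}^\sigma_\pi m$.
2. If $\pi'$ starts where $\pi$ ends and has sign $\varepsilon$, then ${\uparrow}^\sigma_{\pi\pi'}={\uparrow}^{\sigma\varepsilon}_\pi\circ{\uparrow}^\sigma_{\pi'}$.
3. If $\pi$ is positive, then $({\uparrow}^-_\pi\kappa)\,({\uparrow}^+_\pi m)\leadsto\kappa\,m$. If $\pi$ is negative, then $({\uparrow}^+_\pi m)\,({\uparrow}^-_\pi\kappa)\leadsto\kappa\,m$.

*Proof.* **One occurrence.** Fix a syntactic occurrence $P\langle a\rangle$ in a premise of $C$. Take variables $\vec x$ for the parameters of $C$, and $\vec y$ for the integer binders of the premise whose scope contains the occurrence. Substitute $\vec y$ for those binders in the subpremises beneath them. The *guard* is the conjunction of their refinements.

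Under the guard, we move outward from the occurrence one step at a time. At each step, the table turns a value $m:r$ or $\kappa:\neg r$, for the current subpremise $r$, into a proof or a refutation of the enclosing type.

| Enclosing type | Proof | Refutation |
|---|---|---|
| $x{:}\mathsf{Int}\{v:p\}\to r$, with $y$ chosen for $x$ | `λx. assume x = y in m` | `λh. κ (h y)` |
| $r_0\to r$ | `λ_. m` | `λh. κ (h any)` |
| $r\to r_1$ | `λx. (κ x ; exit)` | `λh. (h m ; exit)` |
| $P\langle a_C\rangle$, where $r$ is premise $q$ of $C$ | `C xs any … m … any` | `λz. case z of {C xs' ws ↦ assume xs' = xs in κ w_q ; others ↦ exit}` |

Each `any` is taken at the premise it fills. Every entry uses just one of $m$ and $\kappa$. Only the third row exchanges their roles, and this is exactly where the sign of the occurrence changes.

The entries have the stated types. In the first and last rows, the `assume` supplies the equalities needed for subtyping. The guard justifies the application `h y`.

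Now instantiate $\vec x,\vec y$ by integers for which the occurrence gives an edge. By the definition of the graph, the guard is true, all premises of the instance are live, and every $r_0$ met in the second row is live. So each `any` can evaluate to a value. In rows one, two and four, applying the refutation to the value of the proof can therefore reduce to $\kappa\,m$. In row three it reduces to `(κ m ; exit) ; exit`. These reductions work for arbitrary closed values $m$ and $\kappa$.

**One edge.** Define $\mathsf{step}^{\sigma,\tau}$, with the same type as $\mathsf{lift}^{\sigma,\tau}$, as follows. Given $i$, $j$ and a value, it chooses one of the finitely many occurrences of sign $\sigma\tau$ and reads $\vec x,\vec y$. It assumes the guard, $a_C=i$ and $a=j$. Then it evaluates the appropriate table entries in turn.

For each edge $\delta$, fix an occurrence and integers that give it. Also fix successful evaluations of the `any` arguments in the last row. These choices determine the result of $\mathsf{step}$ as a function of the value supplied, and we call this function ${\uparrow}^\sigma_\delta$. Chaining the reductions above proves (3) for $\delta$.

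**Paths.** Use the identity for the empty path, and define the maps for longer paths by (2). Property (3) follows by induction on length, using transitivity of $\leadsto$.

In the scope of $i_0$, $j$ and $m:P\langle j\rangle^\sigma$, put $R=P\langle i_0\rangle^\tau$ and define

```
walk : n:Int → i:Ix → (P<i> → R) → (¬P<i> → R) → R
walk = fix f n. λi. λk[+]. λk[−].
         (assume i = j in k[σ] m)
       ⊕ ⊕_{ε = +,−} (let n', i' = input in assume 0 ≤ n' < n in
            f n' i' (λy. k[ε]  (step[+,ε]  i i' y))
                    (λy. k[−ε] (step[−,−ε] i i' y)))
```

Let $\pi$ go from $i$ to $j$, with sign $\varepsilon$ and length at most $n$. By induction on $\pi$, the term $\mathsf{walk}\,n\,i\,k^+\,k^-$ can reduce to $k^{\sigma\varepsilon}\,({\uparrow}^\sigma_\pi m)$. Finally, let $\mathsf{lift}^{\sigma,\tau}\,i_0\,j\,m$ read $n$ and call $\mathsf{walk}\,n\,i_0$, with the identity for $k^\tau$ and `λ_. exit` for $k^{-\tau}$. This gives (1). ∎

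### 6.3 The Looping Program

```
go : a:Ix → b:Ix → ¬P<a> → ⊥
go = λa. λb. λκ. κ (lift[−,+] a b (λy. κ (lift[+,+] a b y)))

loop_Σ = let o = input in
         let ω = λx. let a, b = input in
                     go a b (λy. lift[+,−] o a y x) in
         let b = input in go o b ω
```

Here $\omega:\neg P\langle o\rangle$, and so $\mathsf{loop}_\Sigma:\bot$.

*Proof of Theorem 6.1.* Let $i_0\rightrightarrows i_1\rightrightarrows\cdots$, with a positive path $\pi_n^+$ and a negative path $\pi_n^-$ from $i_n$ to $i_{n+1}$. Put $\theta_n=\pi_0^+\cdots\pi_{n-1}^+$, which is a positive path from $i_0$ to $i_n$. Let the program read $o=i_0$, so that $\omega$ becomes a closed value. Call a closed value $\kappa$ *$n$-faithful* if

$$\kappa\,y\ \leadsto\ \omega\,({\uparrow}^+_{\theta_n}y)\qquad\text{for every closed value }y.$$

The value $\omega$ is $0$-faithful, and $\mathsf{loop}_\Sigma\leadsto\mathsf{go}\,i_0\,i_1\,\omega$.

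Suppose $\kappa$ is $n$-faithful, and put $\kappa'=\lambda y.\,\kappa\,(\mathsf{lift}^{+,+}\,i_n\,i_{n+1}\,y)$. By Lemma 6.3(1) and (2),

$$\kappa'\,y\ \leadsto\ \kappa\,({\uparrow}^+_{\pi_n^+}y)\ \leadsto\ \omega\,({\uparrow}^+_{\theta_{n+1}}y).$$

So $\kappa'$ is $(n+1)$-faithful.

Next let $\pi=\theta_n\pi_n^-$, which is a negative path from $i_0$ to $i_{n+1}$. Put $x={\uparrow}^-_\pi\kappa'$ and $\kappa''=\lambda y.\,\mathsf{lift}^{+,-}\,i_0\,i_{n+1}\,y\,x$. Then

$$\mathsf{go}\,i_n\,i_{n+1}\,\kappa\ \leadsto\ \kappa\,({\uparrow}^-_{\pi_n^-}\kappa')\ \leadsto\ \omega\,x\ \leadsto\ \mathsf{go}\,i_{n+1}\,i_{n+2}\,\kappa''.$$

The middle step uses the faithfulness of $\kappa$ and Lemma 6.3(2). By Lemma 6.3(1) and (3),

$$\kappa''\,y\ \leadsto\ ({\uparrow}^+_\pi y)\,({\uparrow}^-_\pi\kappa')\ \leadsto\ \kappa'\,y.$$

So $\kappa''$ is also $(n+1)$-faithful, and the argument repeats. Each round takes at least one step, so concatenating the rounds gives an infinite run. ∎

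This completes the proof of Theorem 4.2.

## 7 Checking Declarations

### 7.1 Pure Proofs

Theorem 6.1 does not say that every wild declaration is inconsistent. However, a checker usually sees only an abstraction of the indices, such as their tags or sizes. Say that a signed graph $G$ *bounds* $\Sigma$ if some map from indices to vertices of $G$ sends each edge to an edge of the same sign. Positivity is the bound given by one vertex with a positive loop. Stratification is the bound given by a well-founded order with edges of both signs. For such tests, tameness is exact without any effects.

**Theorem 7.1 (Optimal Bounds).** A signed graph $G$ is tame if and only if every declaration bounded by $G$, over every interpreted vocabulary, is consistent.

*Proof.* A bounding map preserves $\rightrightarrows$. So a tame $G$ bounds only tame declarations, and these are consistent.

Suppose $G$ is wild. Choose $i_n$ and $\pi_n^\pm$ as in §6.3. We subdivide Yablo's paradox [15] to fit $G$. Build a countable graph $H$ with vertices $y_0,y_1,\ldots$ and, for each $n<m$, a copy of the negative path $\pi_n^-\pi_{n+1}^+\cdots\pi_{m-1}^+$ leading from $y_n$ to $y_m$. The inner vertices of these copies are all fresh. Sending $y_n$ to $i_n$, and each inner vertex to its original, maps $H$ to $G$.

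Code the vertices of $H$ by integers. Add symbols $\mathsf{pos}$ and $\mathsf{neg}$ for its edges. Also add symbols for $n\mapsto y_n$, for the lengths, vertices and suffix signs of the copied paths, and for the $m$ to which a given edge out of $y_n$ leads. Declare

```
All : i:Int → (j:Int{pos(i,j)} → P<j>) → (j:Int{neg(i,j)} → ¬P<j>) → P<i>
```

The graph of this declaration is $H$ together with isolated vertices, so $G$ bounds it.

An inner vertex $i$ has exactly one outgoing edge $i\xrightarrow{\varepsilon}j$. For each $\sigma$ we can therefore prove $P\langle j\rangle^\sigma\to P\langle i\rangle^{\sigma\varepsilon}$. We use `All` when $\sigma\varepsilon=+$, and `case` otherwise.

Let $y_n\xrightarrow{\varepsilon}j$ be the first edge of the copied path to $y_m$. The rest of that path has sign $-\varepsilon$. By induction on the distance to $y_m$, we obtain $P\langle y_m\rangle^\sigma\to P\langle j\rangle^{-\sigma\varepsilon}$, uniformly in $n<m$. Evidence for $y_n$ consists of a proof of $P\langle j\rangle^\varepsilon$ for each such first edge. Taking $\sigma=+$ and $\sigma=-$ in turn gives:

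- (a) $P\langle y_m\rangle\to\neg P\langle y_n\rangle$ for $n<m$;
- (b) if $\neg P\langle y_m\rangle$ for all $m>n$, then $P\langle y_n\rangle$.

Assume $P\langle y_n\rangle$. By (a), $\neg P\langle y_m\rangle$ holds for all $m>n$. By (b), $P\langle y_{n+1}\rangle$ holds, which is a contradiction. So $\neg P\langle y_n\rangle$ holds for all $n$. Now (b) gives $P\langle y_0\rangle$, and hence $\bot$.

This argument is intuitionistic apart from case distinctions on predicates, so it translates into a pure term. Case distinctions become `if`, induction becomes `fix`, and conjunctions become Church pairs. The facts about $H$ that it uses are valid quantifier-free implications. In a context with contradictory facts, `(fix f n. f n) 0` supplies a term of each type needed. ∎

### 7.2 Decidability

An *order declaration* is one whose index expressions are tuples of variables and literals, and whose predicates are boolean combinations of $\le$ and $=$ between variables and literals.

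**Theorem 7.2 (Deciding Tameness).** Tameness is decidable for order declarations. For declarations over linear integer arithmetic it is $\Pi^1_1$-complete.

We use two published results.

- Revesz [12]: the least model of a Datalog program with integer order constraints is effectively definable by finite disjunctions of conjunctions of gap-order constraints. In particular, it is effectively definable in quantifier-free linear arithmetic.
- Bergsträßer, Ganardi, Lin and Zetzsche [1]: for an existential formula $D$ of linear integer arithmetic, it is decidable whether there are pairwise distinct tuples $i_0,i_1,\ldots$ with $D(i_n,i_m)$ for all $n<m$.

*Proof.* Put the predicates of an order declaration in disjunctive normal form. The definition of liveness is then a Datalog program with order constraints. Each occurrence contributes edges described by its index equations, its guard and finitely many liveness conditions. So edges, and paths of each sign, are defined by further Datalog rules.

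We can therefore compute a formula $D$ for $\rightrightarrows$. Since $D$ is transitive, the graph is wild exactly when $D(i,i)$ is satisfiable or $D$ has an infinite sequence as in [1]. Both questions are decidable.

Over linear arithmetic, $\rightrightarrows$ is recursively enumerable, so tameness is $\Pi^1_1$. For hardness, take a counter machine accepting a relation $Q\subseteq\mathbb N^2$. Deciding that $Q$ has no infinite chain $n_0\,Q\,n_1\,Q\cdots$ is the standard $\Pi^1_1$-complete problem. Use tagged indices $N(n)$ and $M(c,n')$, where $c$ is a machine configuration, with these edges:

- edges of both signs from $N(n)$ to $M(c,n')$, when $c$ is the initial configuration on input $(n,n')$;
- a positive edge from $M(c,n')$ to $M(c',n')$, when $c$ steps to $c'$;
- a positive edge from $M(c,n')$ to $N(n')$, when $c$ accepts.

Finitely many constructors with linear side conditions give this graph. They use the premises $\mathsf{Int}\to P\langle j\rangle$ and $\neg P\langle j\rangle$, which are always live.

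An infinite $Q$-chain gives a wild sequence of $N$-indices. Conversely, a wild sequence gives an infinite path with infinitely many negative edges. That path visits $N$-indices infinitely often, and consecutive visits are related by $Q$. ∎

## 8 Denotations as a Data Proposition

We return to the definition omitted from [2]. Code the syntax of $\lambda_{RF}$ by integers, and add its syntactic operations and side conditions to the vocabulary. Let $\mathsf{Den}(t,v)$ say that the closed value $v$ belongs to the closed type $t$. Let $\mathsf{Red}(t,e)$ say that $e$ evaluates to such a value. Omitting integer parameters, the natural declaration is

```
DBase : {v is a literal of b, and p[v/x] reaches true in n steps}
          → Den(b{x:p}, v)
DFunc : (w:{closed value} → Den(t₁,w) → Red(t[w/x], v w))
          → Den(x:t₁ → t, v)
DExis : Den(t₁,w) → Den(t[w/x],v) → Den(∃x:t₁.t, v)
DPoly : (t':{closed type of kind k in 𝒮} → Red(t[t'/α], v[t']))
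          → Den(∀α:k.t, v)
DRed  : {e reaches the value v in n steps} → Den(t,v) → Red(t,e)
```

The class $\mathcal S$ specifies which instantiations are allowed.

**Theorem 8.1 (Denotations).** If the types in $\mathcal S$ contain no $\forall$ outside their refinements, this declaration is tame. If $\mathcal S$ contains all types, it is wild, and T-Rec gives a pure proof of $\bot$.

*Proof.* For the first claim, use the usual measure for predicative polymorphism. Rank an index lexicographically by the number of $\forall$s in its type, then by the size of that type, and then by putting $\mathsf{Red}$ above $\mathsf{Den}$. Both counts ignore refinements. Edges from `DPoly` decrease the first component. Edges from `DFunc` and `DExis` do not increase the first and decrease the second. Edges from `DRed` decrease only the third.

For the second claim, put $T=\forall\alpha{:}\star.\,\alpha\to\alpha$, $I=\lambda x.x$ and $\mathit{id}=\Lambda\alpha{:}\star.\,I$. Since $\mathit{id}[t']$ steps to $I$ and $I\,w$ steps to $w$, we have the following evidence, with side conditions omitted:

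```
d = DPoly (λt'. DRed (DFunc (λw. λh. DRed h)))  :  Den(T, id)
```

Let $K$ consist of the four indices

$$\mathsf{Den}(T,\mathit{id}),\quad \mathsf{Red}(T\to T,\mathit{id}[T]),\quad \mathsf{Den}(T\to T,I),\quad \mathsf{Red}(T,I\,\mathit{id}).$$

Evidence for each of these yields structurally smaller evidence for the next, cyclically. For the first, apply its field to $T$. For the third, apply its field to $\mathit{id}$ and $d$. For the second and fourth, take the $\mathsf{Den}$ field, whose index is determined because evaluation in $\lambda_{RF}$ is deterministic [2, Lemma 3.1].

So T-Rec defines a function of type $z{:}\mathsf{Ev}\to\{\mathsf{prop}\ z\notin K\}$. Each branch tests membership in $K$ and, if the test succeeds, obtains a contradiction from the recursive call. Applying this function to $d$ proves $\bot$. By Theorem 4.2 the declaration is wild. ∎

The second argument instantiates the polymorphic identity at its own type, as in Coquand's observation that impredicativity conflicts with structural recursion [3]. It shows that no improvement to the positivity checker can admit this declaration together with structural recursion.

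## 9 Related Work

**Positivity.** The closest result is Mendler's [10], which characterizes the recursive type constraints that preserve strong normalization. His terms cannot compute an index, so each term uses only finitely many constraints and the obstructions are cycles. His counterexamples may be open terms, whose free variables play the role of our `exit`. Theorem 6.1 must also handle acyclic obstructions, which requires the uniform transport of Lemma 6.3 and the shifted self-application of §6.3.

**Stratification.** Jacob-Rao, Pientka and Thibodeau [8] prove termination for index-stratified types. Tiu [14] and Guermond and Nadathur [7] study stratified definitions in sequent calculi. The latter also examine their interaction with induction. Our induction rule offers hypotheses only at positive occurrences.

Ferrarini, Vazou and Kavvos [5] give a realizability model of refinement types with impredicative polymorphism and with positive and stratified inductive types. They support equality at function types, which we do not. All these works give sufficient conditions. For our class of declarations, tameness contains both positivity and stratification, and is also necessary for termination with input and exit.

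**Logic programs and paradoxes.** Signed dependencies were studied by Kunen [9], and order-consistency by Sato [13]. Fages [4] proved that order-consistent logic programs have stable models. Lemmas 4.3 and 5.3 are adaptations of that theory. A logic program can have a stable model without being order-consistent, whereas Theorem 4.2 makes the condition necessary for each individual declaration.

Rabern, Rabern and Macauley [11] ask which reference graphs support a paradox, with one sentence at each vertex. Theorem 7.1 allows many indices to share a vertex, and so answers a different question.

**Refinement metatheory.** Our kinds, existential application rule and data propositions come from Borkowski, Vazou and Jhala [2]. They prove progress and preservation for a calculus without data declarations, and allow arbitrary System F terms in refinements. We restrict refinements to first-order expressions and determine which declarations preserve termination.

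## 10 Conclusions & Future Work

A declaration preserves termination in $\lambda_{RD}$, with its input and exit, exactly when it is stratified into layers that are positive up to polarity. Such a declaration also supports structural recursion and impredicative polymorphism, and is consistent. Two directions remain open here.

**1. Individual declarations without effects.** For pure programs, we proved necessity at the level of bounding graphs. We have not characterized the individual wild declarations whose pure programs terminate or whose pure proofs are consistent.

**2. Richer premises.** Our premises contain no type quantifiers, and our refinements do not mention functions. Extending the criterion to these features, and mechanizing the proofs, would bring it closer to the declarations that LiquidHaskell accepts.
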